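# The Limits of Preserving Equalized Odds in Combining Multiple Experts Online

Claude

*Autonomous unpublished manuscript*

## Abstract

A gatekeeper who consults several vetted experts would like its decisions to be as fair as theirs. Sun et al. bound the equalized odds gap of an online combination of experts by the experts' own gap plus several error terms. We determine the cost of removing those terms. We require fairness on every arrival sequence, and we measure regret on balanced populations with fair experts in random order. With two groups and two labels the minimax regret is $\Theta(T/\log T)$, and with two experts it is $(\pi/2+o(1))\,T/\ln T$. A third group or a third label makes it linear, whereas equalizing a single error type costs only $O(\sqrt{T\log T})$. The three regimes are those of a random walk in dimension two, at least three, and one. We also show that tolerating $s$ additional errors of disparity gives regret $T/s$, up to logarithmic factors.

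## 1 Introduction

Decisions on loans, jobs and admissions are often delegated to human experts or black-box models. Each expert can be audited, but the institution answers for the decisions it actually made. If it changes experts as it learns, its record can be unfair even though every expert's record is fair.

Sun et al. [2021] address this problem for stochastic arrivals with the G-FORCE algorithm. For $\epsilon$-fair experts, their asymptotic bound on the equalized odds gap consists of $(1+\eta)\epsilon$, a multiple of the best expert's error rate, and a cross-instance term. Here $\eta$ is a learning rate.

How far can such a guarantee be improved? The natural endpoint is that *$\epsilon$-fair experts yield an $\epsilon$-fair record, whatever the order of arrival*. Following one expert forever achieves this, but learns nothing. We ask how much can be learned under this guarantee, and how much is gained by relaxing it.

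Our contributions are as follows.

(i) For two groups and two labels, the guarantee is compatible with sublinear regret. The optimal rate is $T/\log T$, and we find the leading constant for two experts.

(ii) With more groups or labels, sublinear regret is impossible. With only one error type to equalize, the guarantee is almost free.

(iii) If the gap may exceed the experts' by $\alpha$, the optimal regret is $1/\alpha$ up to logarithmic factors, for $\alpha$ from order $1/T$ to nearly $1/\sqrt T$.

## 2 Related Work

Equalized odds and equal opportunity are due to Hardt et al. [2016]. Blum et al. [2018] introduced the problem of preserving them when combining experts. They proved impossibility when both fairness and regret are evaluated adversarially. They also noted that, on i.i.d. data, learning the best expert and then following it gives a vanishing gap. We keep the adversarial fairness requirement and make only the regret stochastic. The upper bound in our Theorem 2 quantifies their observation. Their positive result for equalized error rates was extended by Guzmán et al. [2021].

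Bechavod et al. [2019] give a tight trade-off for equal opportunity under partial feedback, with a constraint on the population rates of each deployed classifier. Chzhen et al. [2021] derive asymptotic trade-offs from approachability. Blum and Shao [2020] compete with the best expert on one loss and the worst expert on another, which resembles our pair of benchmarks.

The closest formulation is that of fairness shields [Cano et al., 2024], which combine a hard constraint on all runs with an expected cost. Shields override decisions, and are computed by dynamic programming for demographic parity and equal opportunity. Cano et al. [2026] give a probabilistic version. To our knowledge, the minimax rates below and their connection with recurrence [Pólya, 1921] are new.

## 3 Setting and preliminaries

**Setting.** There are $k\ge2$ groups, $K\ge2$ labels and $d\ge2$ experts. An individual consists of a group $z$, a label $y$, and a loss $\ell_f\in\{0,1\}$ for each expert $f$. In round $t=1,\dots,T$:

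- The group $z^t$ is revealed.
- The algorithm selects an expert $f^t$, possibly at random, and incurs its loss.
- The label $y^t$ and all losses $\ell^t_f$ are revealed.

As in G-FORCE and in Blum et al. [2018], the selection may use the past and the current group, but not the experts' current predictions.

**Notation and assumptions.** Sequences are *balanced*: every subset $(z,y)$ has $n$ members, so $T=kKn$. The algorithm knows $n$. Let $L_{f,z,y}(t)$ count the errors of $f$ on subset $(z,y)$ up to time $t$, that is, in the first $t$ rounds. Let $L_f(t)$ be their total. The *disparity vector* and the *gap* of $f$ are
$$D_f(t)=\big(L_{f,z,y}(t)-L_{f,z',y}(t)\big)_{z,z',y},\qquad \mathrm{gap}(f)=\|D_f(T)\|_\infty/n .$$
For $k=K=2$, the gap is the larger of the differences in false positive rate (FPR) and in false negative rate. The algorithm's gap is defined in the same way, from its errors averaged over its own coins. Constants in $O(\cdot)$ and $\lesssim$ depend only on $k,K,d$.

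**Definition 3.1 (Preservation).** An algorithm is *$s$-preserving* if, on every balanced sequence, its gap is at most $\max_f\mathrm{gap}(f)+s/n$.

**Performance metric.** Regret is $\sum_t\ell^t_{f^t}-\min_fL_f(T)$. A *fair population* is a balanced multiset of individuals on which every expert has gap zero.

**Definition 3.2 (Minimax regret).** $R(T,s)$ is the infimum, over $s$-preserving algorithms, of the largest expected regret on a fair population presented in uniformly random order.

**Sampling.** We write $\mathbb Q$ for the random-order law and $\mathbb P$ for i.i.d. sampling from the same population.

**Fact 1.** Suppose the population has at most $r$ types of individuals, and let $E$ be an event depending on the first $M$ rounds.

(a) Hoeffding's inequality also holds under $\mathbb Q$ [Hoeffding, 1963].

(b) $|\mathbb Q(E)-\mathbb P(E)|\le rM/T$ [Diaconis and Freedman, 1980].

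(c) If $M\le(1-\eta)T$, then $\mathbb Q(E)\le C_{r,\eta}\,\mathbb P(E)$. The appendix recalls the proof.

**Random walks.** For a lattice walk started at the origin, let $\mathrm{esc}(t)$ be the probability of no return at times $1,\dots,t$. Let $G_t$ be the expected number of visits to the origin at times $0,\dots,t$. Decomposing at the last visit gives $\mathrm{esc}(t)\le1/G_t$. We write $\mathrm{esc}_K$ for the simple random walk on $\mathbb Z^K$.

**Fact 2.** We have $\mathrm{esc}_2(t)\sim\pi/\ln t$ [Dvoretzky and Erdős, 1951]. If the steps of a walk generate $\mathbb Z^m$ with $m\ge3$, then $\mathrm{esc}(\infty)>0$ [Spitzer, 1976, §8].

## 4 The Rendezvous algorithm

### 4.1 Rendezvous mechanism

The algorithm follows one expert at a time, starting with an arbitrary one. It tracks the disparity vector $D(t)$ of its own realized errors.

**Test step.** A switch to $g$ at time $t$ is *admissible* if $\|D(t)-D_g(t)\|_\infty\le s$.

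**Switching step.** Only admissible switches are made, according to one of three rules.

- *Leader rule* ($d=2$, $s=0$). Let $N=\lfloor T/\ln^2T\rfloor$. At each time $0\le t\le N$ when both experts are admissible, adopt the one with fewer errors. Break ties by a fair coin.
- *Confidence rule* ($s=0$). Call $g$ *active* if $L_g(t)\le\min_fL_f(t)+\beta_t$, where $\beta_t=8\sqrt{t\ln(2t)}$. If the current expert is inactive and some active expert is admissible, adopt such an expert.
- *Doubling rule* ($s\ge1$). At times $1,2,4,\dots$ up to $t_0=\min\{T,cs^2/\ln T\}$, adopt an expert with the fewest errors, provided it is admissible. Here $c>0$ is a small constant.

### 4.2 Theoretical analysis

All proofs are in the appendix.

**Lemma 1 (Fairness Bound).** Under any switching rule, Rendezvous is $s$-preserving. The bound holds for every outcome of its coins.

#### Regret bound

**Lemma 2 (Upper Bound).** Let $k=2$ and $s=0$. On fair populations in random order, the expected regret is at most:

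(a) $(\frac12+o(1))\,T\,\mathrm{esc}_K(T)$ under the leader rule, when $d=2$;

(b) $O(T/\log T)$ under the confidence rule, when $K=2$;

(c) $O(\sqrt{T\log T})$ under the confidence rule, when $K=2$ and disparities and gaps are defined using the FPR alone.

To show that no algorithm does better, consider two experts $f,g$. Let $\varphi^t$ be the probability of selecting $f$, given the previous individuals and $z^t$. Put $\xi^t=\ell_f^t-\ell_g^t$. For groups $A,B$, put $\sigma^t=\mathbf 1\{z^t=A\}-\mathbf 1\{z^t=B\}$. On any prefix, define
$$W_y=\sum_{t:\,y^t=y}\sigma^t\xi^t,\qquad V_y=\sum_{t:\,y^t=y}\varphi^t\sigma^t\xi^t .$$
On label $y$, the disparity of $f$ exceeds that of $g$ by $W_y$. The algorithm's expected disparity exceeds that of $g$ by $V_y$.

**Lemma 3 (Forced Mixture).** Consider an $s$-preserving algorithm and a prefix on which $\|D_f\|_\infty,\|D_g\|_\infty\le\Gamma$, for an integer $\Gamma$. If every subset has at least $8\Gamma$ unfilled places, then $\|V-\lambda W\|_\infty\le s$ for some $\lambda\in[0,1]$.

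The same $\lambda$ serves all labels. The reason is that the label is hidden when the expert is selected.

**Lemma 4 (Lower Bound).** For $k=2$ we have $R(T,0)\ge(\frac12-o(1))\,T\,\mathrm{esc}_K(T)$. For $k\ge3$ we have $R(T,0)=\Omega(T)$.

Lemmas 1, 2 and 4, together with Fact 2, give the main result.

**Theorem 1 (Exact Preservation).** For every fixed $d\ge2$,
$$R(T,0)=\begin{cases}\Theta(T/\log T)&\text{if }k=K=2,\\ \Theta(T)&\text{if }k\ge3\text{ or }K\ge3.\end{cases}$$
For two groups and two experts, $R(T,0)=(\frac12+o(1))\,T\,\mathrm{esc}_K(T)$. With binary labels this is
$$R(T,0)=\Big(\frac\pi2+o(1)\Big)\frac{T}{\ln T}.$$

**Implication of the theoretical result.** The difference between two experts' disparities is a random walk with one coordinate for each independent fairness constraint. Rendezvous changes its mind when this walk returns to the origin, and on the hardest population no algorithm can do so sooner. Equal opportunity has one constraint, so returns are frequent. Equalized odds has two, so returns are rare. With three or more constraints, the walk may never return.

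#### Optimal balance between regret and fairness

**Theorem 2 (Trade-off).** Let $k=K=2$, fix $d\ge2$, and let $n$ be even and large. For $1\le s\le\sqrt T/\ln^7T$,
$$\frac{T}{s\ln^6T}\ \lesssim\ R(T,s)\ \lesssim\ \frac{T\sqrt{\ln T}}{s}.$$

The separation from equal opportunity therefore survives a polynomial tolerance. Regret $T^{1/2+o(1)}$ requires $s\ge T^{1/2-o(1)}$ for equalized odds, while $s=0$ suffices for the FPR alone.

## 5 Case study: a perfect expert and a useless one

The population behind Lemma 4 is statistically trivial. One expert is always right, the other is always wrong, and the first round reveals which is which.

Suppose the algorithm starts with the wrong expert. If it switches at once, the rest of the sequence might make both experts fair while leaving the algorithm's one error unmatched. It must therefore wait until the groups have supplied equal numbers of every label. With two groups and two labels, the wait lasts almost the whole horizon with probability about $\pi/\ln T$. With three labels that probability tends to $\mathrm{esc}_3(\infty)\approx0.659$. Every $0$-preserving algorithm then errs on about a third of this population or more, for one of the two ways of naming the experts.

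## 6 Discussion

An online combination of experts can keep their equalized odds guarantee exactly and still learn. The binary two-group setting of Sun et al. is the critical case for this.

Our regret upper bounds assume known, balanced subset sizes and exactly fair experts. The lower bounds hold even with these advantages. They use the preservation property only on sequences where all experts are fair. They do not cover algorithms that inspect the current predictions or override the experts.

**Future work.** We have not determined the leading constant for $d>2$ or the logarithmic factors in Theorem 2. Unknown subset sizes are another natural case to study.

## References

- Y. Bechavod, K. Ligett, A. Roth, B. Waggoner, Z. S. Wu. Equal opportunity in online classification with partial feedback. NeurIPS, 2019.
- A. Blum, S. Gunasekar, T. Lykouris, N. Srebro. On preserving non-discrimination when combining expert advice. NeurIPS, 2018.
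- A. Blum, H. Shao. Online learning with primary and secondary losses. NeurIPS, 2020.
- F. Cano, T. A. Henzinger, B. Könighofer, K. Kueffner, K. Mallik. Fairness shields: safeguarding against biased decision makers. arXiv:2412.11994, 2024.
- F. Cano, T. A. Henzinger, K. Kueffner. Energy shields for fairness. FAccT, 2026.
- E. Chzhen, C. Giraud, G. Stoltz. A unified approach to fair online learning via Blackwell approachability. NeurIPS, 2021.
- P. Diaconis, D. Freedman. Finite exchangeable sequences. *Ann. Probab.* 8, 1980.
- A. Dvoretzky, P. Erdős. Some problems on random walk in space. Second Berkeley Symposium, 1951.
- C. Guzmán, N. A. Mehta, A. Mortazavi. Best-case lower bounds in online learning. NeurIPS, 2021.
- M. Hardt, E. Price, N. Srebro. Equality of opportunity in supervised learning. NeurIPS, 2016.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.
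- G. Pólya. Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz. *Math. Ann.* 84, 1921.
- F. Spitzer. *Principles of Random Walk*, 2nd ed. Springer, 1976.
- Y. Sun, I. Ramirez, A. Cuesta-Infante, K. Veeramachaneni. Towards reducing biases in combining multiple experts online. IJCAI, 2021. arXiv:1908.07009.

## 7 Appendix: Proofs

### 7.1 Two sampling estimates

*Fact 1(c).* Let $T_i\ge1$ be the population counts of the types. Then $\mathbb Q$ is $\mathbb P$ conditioned on $T$ draws having these counts. The likelihood ratio of a prefix is therefore
$$\frac{\mathbb P(T-M\text{ draws have the remaining counts})}{\mathbb P(T\text{ draws have counts }(T_i))}.$$
Write each multinomial as independent Poisson variables conditioned on their sum. A Poisson variable of mean $x$ has atoms $O(x^{-1/2})$. For an integer $x\ge1$, its atom at $x$ has exactly that order. So the numerator is at most $C_r\sqrt T\prod_i(\eta T_i)^{-1/2}$, and the denominator is at least $c_r\sqrt T\prod_iT_i^{-1/2}$. ∎

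*Regret.* Let $\mu_f$ be the population error rate of $f$, and let $\delta_f=\mu_f-\min_g\mu_g$. Given the past, the mean of $\ell_f^t$ is the average loss of $f$ on the remaining $T-t+1$ individuals. This average differs from $\mu_f$ by at most $\frac12(T-t+1)^{-1/2}$ in expectation. Rendezvous selects $f^t$ without using $z^t$, so
$$\mathbb E_{\mathbb Q}[\mathrm{Regret}]\le\sum_t\mathbb E_{\mathbb Q}\,\delta_{f^t}+d\sqrt T.\tag{1}$$

### 7.2 Proof of Lemma 1

While the algorithm follows $g$, the vector $D-D_g$ is constant. It is zero initially, and its norm is at most $s$ after each switch. Hence $\|D(T)\|_\infty\le\max_g\|D_g(T)\|_\infty+s$. By convexity, averaging over the coins preserves this bound. ∎

For $s=0$, it follows that a switch from $f$ to $g$ is admissible exactly when $D_f(t)=D_g(t)$.

### 7.3 Proof of Lemma 2

Fix two experts on a fair population. Under $\mathbb P$, the process $W$ is a walk with steps in $\{0,\pm e_y\}$. Fairness gives it mean zero, so it is symmetric. Let $v_y$ be the probability of a step along axis $y$. Then $\sum_yv_y\le1$.

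**Part (a).** Let $g$ be the better expert and $\delta=\delta_f$. By (1), we may assume $\delta\ge1/\ln^2T$. Let $a_u$ be the $\mathbb P$-probability that $W(u)=0$ and the rule adopts $f$ at time $u$. Decomposing at the last zero gives
$$\mathbb P(f^{N+1}=f)=\sum_{u=0}^Na_u\,\mathrm{esc}(N-u).\tag{2}$$

We bound $a_u$ by a Bhattacharyya argument. Let $X_z$ be the sum of $\xi$ over group $z$ up to time $u$. Since $W(u)=0$ implies $X_A=X_B$,
$$a_u\le\mathbb P(X_A=X_B<0)+\tfrac12\mathbb P(X_A=X_B=0).$$
Put $p_z^\pm=\mathbb P(\text{group }z,\ \xi=\pm1)$ and $p_0=\mathbb P(\xi=0)$. Fairness gives $p_z^+-p_z^-=\delta/2$.

Replace both $p_z^+$ and $p_z^-$ by $\sqrt{p_z^+p_z^-}$. This does not decrease the weight of any path with $X_A,X_B\le0$. The new weights are invariant under $\xi\mapsto-\xi$. So $a_u$ is at most half the new weight of $\{X_A=X_B\}$:
$$a_u\le\frac1{4\pi}\int_{-\pi}^{\pi}(p_0+w\cos\theta)^u\,d\theta,\qquad w=2\sum_z\sqrt{p_z^+p_z^-}.$$
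By Cauchy–Schwarz, $w^2\le(1-p_0)^2-\delta^2$. It follows that $a_u\le(1-\delta^2/2)^u$ and
$$\sum_ua_u\le\frac1{2\sqrt{(1-p_0)^2-w^2}}\le\frac1{2\delta}.$$
The terms of (2) with $u>N/2$ sum to $o(1/T)$. Hence
$$\delta\,\mathbb P(f^{N+1}=f)\le\frac1{2G_{\lfloor N/2\rfloor}}+o(1/T).\tag{3}$$

Next we bound $G_t$ uniformly in the population. For $0<x<1$,
$$\sum_ux^u\,\mathbb P(W(u)=0)=\frac1{(2\pi)^K}\int_{[-\pi,\pi]^K}\frac{d\theta}{1-x+x\sum_yv_y(1-\cos\theta_y)}.$$
The right side is decreasing in each $v_y$, and is convex and symmetric in $v$. It is therefore smallest for the simple random walk.

Take $x=1-(\ln t)/t$. The terms with $u>t$ sum to at most $1/\ln t$. For the simple walk with $K\ge3$, the series tends to $1/\mathrm{esc}_K(\infty)$. For $K=2$ it is asymptotic to $(\ln t)/\pi$, since the return probability at time $2j$ is asymptotic to $1/(\pi j)$. Thus $G_t\ge(1-o(1))/\mathrm{esc}_K(t)$.

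No switch occurs after time $N$. By (1), (3) and Fact 1(b), the regret is at most
$$(\tfrac12+o(1))\,T\,\mathrm{esc}_K(\lfloor N/2\rfloor)+O(N+\sqrt T).$$
Fact 2 completes the proof. ∎

**Parts (b) and (c).** The walk has dimension $m=2$ in (b) and $m=1$ in (c). Put $\gamma(t)=\sum_{u=1}^tu^{-m/2}$, and note that $\gamma(t)/t$ is nonincreasing.

*Step 1: a uniform return estimate.* Let $p(u)=\prod_y(1+v_yu)^{-1/2}$. Given the numbers $N_y$ of moves along each axis, the probability that $W(u)=0$ is $O(\prod_y(1+N_y)^{-1/2})$. Also $\mathbb E(1+N_y)^{-1}\le\min\{1,1/(v_yu)\}$. Cauchy–Schwarz then gives $\mathbb P(W(u)=0)\lesssim p(u)$.

Conversely, by Chebyshev's inequality, $W(u)$ lies in the box $\{|x_y|\le2\sqrt{v_yu}\}$ with probability at least $1/2$. Symmetry and Cauchy–Schwarz give
$$\mathbb P(W(2u)=0)=\sum_x\mathbb P(W(u)=x)^2\gtrsim p(u).$$
So $G_t\asymp\sum_{u=1}^tp(u)$. Since $u^{m/2}p(u)$ is nondecreasing, $G_j/G_t\lesssim\gamma(j)/\gamma(t)$ for $1\le j\le t$. Consequently, for all $j,t\ge1$,
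$$\mathrm{esc}(t)\lesssim\frac1{\gamma(t)},\qquad\mathbb P(\text{no zero in }(j,t])\lesssim\frac{\gamma(j)}{\gamma(t)}.\tag{4}$$
For the second bound, the last-zero decomposition gives $G_j/G_{t-j}$ when $j\le t/2$. The case $j>t/2$ is trivial.

*Step 2: misleading samples.* Let $B_{j,g}$ be the event $|L_g(j)-j\mu_g|>\beta_j/2$. By Hoeffding's inequality, it has probability $O(j^{-8})$ under both laws. Under $\mathbb P$ this remains true conditionally on any one individual.

Let $j<t$ and $i=j+1$, and let $\omega_1,\dots,\omega_i$ be the first steps of $W$. Let $h(\omega)$ be the probability that the walk started at $\omega$ fails to reach $0$ within $\lfloor t/i\rfloor-1$ steps, with $h(0)=0$. The walk can return by undoing the displacements $\omega_l$ one after another. By the strong Markov property, the conditional probability of no zero in $(j,t]$ is at most $\sum_lh(\omega_l)$. Moreover, $\mathbb Eh(\omega_l)=\mathrm{esc}(\lfloor t/i\rfloor)\lesssim i/\gamma(t)$. Therefore
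$$\mathbb P(B_{j,g},\ \text{no zero in }(j,t])\lesssim j^{-6}/\gamma(t).\tag{5}$$

*Step 3: regret.* Let $f^*$ be a best expert. Fix $f$ with $\delta_f>0$, and let $W$ be the walk of the pair $(f,f^*)$. Call time $u$ *bad* if some $B_{u,g}$ occurs. At any other time, $f^*$ is active, and every active $g$ has $\delta_g\le2\beta_u/u$. Choose an integer $1\le j_f\lesssim\delta_f^{-2}\ln(2/\delta_f)$ such that $2\beta_u/u<\delta_f$ for all $u>j_f$.

Suppose $f^{t+1}=f$. Let $j$ be the maximum of $j_f$ and all bad times up to $t$. Throughout $(j,t]$, the expert $f$ is inactive and $f^*$ is active. So $f$ was not adopted in this interval and must have been followed throughout it. Thus $W$ has no zero there, because a zero would trigger a switch.

Put $\bar t=\min\{t,T/2\}$ and take a union bound over $j$. For $j=j_f$ use (4), and for bad $j<\bar t$ use (5), both with horizon $\bar t$. Transfer these bounds to $\mathbb Q$ by Fact 1(c). For bad $j\ge\bar t$, use $\mathbb Q(B_{j,g})\lesssim j^{-8}$. We obtain
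$$\mathbb Q(f^{t+1}=f)\lesssim\gamma(j_f)/\gamma(t).$$

For $m=2$, we have $\delta_f\gamma(j_f)\lesssim1$ and $\sum_{t\le T}1/\gamma(t)\lesssim T/\log T$. For $m=1$, we have $\delta_f\gamma(j_f)\lesssim\sqrt{\log T}$, since $\delta_f\ge1/T$, and $\sum_{t\le T}1/\gamma(t)\lesssim\sqrt T$. Now apply (1). ∎

### 7.4 Proof of Lemma 3

*Claim.* If we append at most $2\Gamma$ individuals to each subset and reach $W_y=0$, then $|V_y|\le s$.

After the extension, all expert disparities are at most $3\Gamma$ in absolute value. For each expert $h$ and label $y'$, raise the error count of $h$ in every group to the common target $L_{h,A,y'}+3\Gamma$. In each subset, each expert needs between $0$ and $6\Gamma$ further errors. Supply them with at most $6\Gamma$ individuals, letting both experts err for as long as both need errors. Fill the remaining places with individuals on whom neither errs.

Both experts are now fair. Since $W_y=0$, the two experts needed equally many errors in $(A,y)$, and also in $(B,y)$. Only individuals with $\xi=0$ were added to those subsets, so $V_y$ is unchanged. It equals the algorithm's final disparity on label $y$, which proves the claim.

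Now change the sign of each pair $(W_y,V_y)$, if necessary, so that $0\le W_y\le2\Gamma$. Appending a member of $(A,y)$ with a suitable $\xi=\pm1$ maps this pair to $(W_y-1,V_y-\varphi)$. Call this *reducing $y$*. The probability $\varphi$ is determined before we choose $y$.

Reduce $y$ until $W_y=0$. The claim shows that the closed interval
$$I_y=\{\lambda\in[0,1]:|V_y-\lambda W_y|\le s\},$$
defined at the original prefix, is nonempty. Pairwise intersecting intervals have a common point, so it suffices to show that any two of them meet.

Suppose instead that $I_{y'}<c<I_y$ for some number $c$. Then $W_y,W_{y'}>0$, and
$$V_y-cW_y>s,\qquad V_{y'}-cW_{y'}<-s.$$
Repeatedly present a member of $A$. Reduce $y$ if $\varphi\le c$, and reduce $y'$ otherwise. The affected expression changes by $c-\varphi$, so both inequalities persist. When the first of $W_y,W_{y'}$ reaches zero, the claim is contradicted. ∎

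### 7.5 Proof of Lemma 4

By duplicating an expert, it suffices to treat $d=2$. Name the experts so that $\mathbb E\varphi^1\ge1/2$ when $z^1$ is uniform. Take the fair population on which $f$ always errs and $g$ never does. The expected regret is $\mathbb E\sum_t\varphi^t$.

Let $X_z(t)\in\mathbb Z^K$ count the labels seen in group $z$. Let $\tau$ be the first $t\ge1$ at which all the $X_z(t)$ coincide. Fix $\eta\in(0,1)$ and put $M=\lfloor(1-\eta)T\rfloor$.

With $\mathbb Q$-probability $1-o(1/T)$, every subset count at every time $t\le M$ is within $T^{2/3}$ of $t/(kK)$. On this event Lemma 3 applies to all these prefixes, even after the last label is changed.

We show by induction that, on this event, $\varphi^t=\varphi^1$ for $t\le\min\{\tau,M\}$. Let $t\ge2$ and call the current group $A$. Since $t-1<\tau$, there are a group $B$ and a label $y'$ with $W_{y'}(t-1)\ne0$. Give individual $t$ a label $y\ne y'$, which does not affect $\varphi^t$. Apply Lemma 3 with $s=0$ to this prefix. Coordinate $y'$ forces $\lambda=\varphi^1$. Coordinate $y$ then reads
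$$\varphi^1W_y(t-1)+\varphi^t=\varphi^1\big(W_y(t-1)+1\big),$$
so $\varphi^t=\varphi^1$.

By symmetry of the groups, $\tau$ is independent of $z^1$. The expected regret is therefore at least $\frac12M\,\mathbb Q(\tau>M)-o(1)$. With $N=\lfloor T/\ln^2T\rfloor$, Fact 1(b) and (c) give
$$\mathbb Q(\tau>M)\ge\mathbb P(\tau>N)-O(\ln^{-2}T)-C_\eta\,\mathbb P(N<\tau\le T).$$

Under $\mathbb P$, the time $\tau$ is the first return of the walk $(X_z-X_{z_0})_{z\ne z_0}$, for a fixed group $z_0$. Its steps generate $\mathbb Z^{(k-1)K}$, and it is the simple random walk when $k=2$. In all cases, Fact 2 gives $\mathbb P(\tau>N)\sim\mathbb P(\tau>T)\gtrsim1/\ln T$. Hence $\mathbb Q(\tau>M)\ge(1-o(1))\,\mathbb P(\tau>T)$. Letting $\eta\to0$ finishes the proof. ∎

### 7.6 Proof of Theorem 2

**Upper bound.** Use the doubling rule. The bound is trivial if $t_0<1$. With probability $1-O(1/T)$, Hoeffding's inequality gives $\|D_f(t)-D_g(t)\|_\infty\lesssim\sqrt{t\ln T}$ for all $f,g,t$. Summed over the switching times, these differences total $O(\sqrt{t_0\ln T})$, which is at most $s$ for small $c$. So every proposed switch is admissible. The leader at time $t$ has expected excess error $O(t^{-1/2})$. By (1), the regret is $O(T/\sqrt{t_0}+\sqrt T)$, as required.

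**Lower bound.** With $s>0$, the algorithm can move its mixture gradually and can treat the groups differently. Step 1 limits these adjustments. Steps 2–4 show that they cannot erase the effect of early uncertainty.

*The population.* Again take $d=2$. Put $\Lambda=\ln T$ and $M=\lfloor c_0T/\Lambda\rfloor$. Choose $\delta$ with $\delta n/2$ an integer and
$$b:=1/\delta\in[C_0s\Lambda^4,\,2C_0s\Lambda^4],\qquad\kappa:=s/b.$$
The constants $C_0$ (large) and $c_0\le1$ (small) are fixed below. For large $T$ we have $b^2\le M/2$, and Lemma 3 applies to every prefix of length at most $M$.

Exactly one expert errs on each individual. In each negative subset, half the individuals have $\xi=1$. In each positive subset, a fraction $(1+\delta)/2$ do. Both experts are fair, and $\delta_f=\delta/2$. Step 3 decides which expert is named $f$.

We work under $\mathbb P$ until Step 4. Write $W=(S,U)$, with the positive label first. This is a simple random walk on $\mathbb Z^2$. Let $\mathcal LF(W)$ be the average of $F$ over the four neighbours of $W$, minus $F(W)$.

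At a time $t<M$, let $\varphi_A=\varphi+\psi$ and $\varphi_B=\varphi-\psi$ be the probabilities of selecting $f$ next, for the two groups. Given the next step $\omega$, the mean selection probability is $\varphi\pm\delta\psi$ if $\omega=\pm e_1$. It is $\varphi$ if $\omega=\pm e_2$.

*Notation.* With $|\cdot|$ the Euclidean norm, define
$$\rho=\sqrt{b^2+|W|^2},\qquad q=\sqrt{U^2+b\rho},\qquad r=V-\varphi W,$$
$$a=\frac{\sqrt{|r|^2+\psi^2|W|^2}}{\rho},\qquad J=V_1U-V_2S.$$
Then $b\le q\le\sqrt2\rho$ and $b\rho\le q^2$. We also have
$$|J|\le2s\rho,\qquad |r_1|,\,|\psi S|\le a\rho,\qquad|\psi U|\le2aq,\qquad|r_2|\le2aq+3s.\tag{6}$$
The first bound follows from Lemma 3, and the second from the definition of $a$. For the last two, suppose $W\neq0$. Then $\rho|U|/|W|\le|U|+b\le2q$. With $\lambda$ from Lemma 3, we have $|\lambda-\varphi||W|\le|r|+2s$ and $|r_2|\le|\lambda-\varphi||U|+s$. The case $W=0$ is immediate.

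Say that a function has *size* $\mu$ if its partial derivatives of order $j=0,1,2$ are $O(\mu q^{-j})$ on $|W|\le T$. Sizes multiply. Each power of $\rho$ or $q$ has itself as a size, $S$ has size $\rho$, and $U$ has size $q$. Within distance one, $\rho$ and $q$ change by bounded factors. So a function $F$ of such a size $\mu$ satisfies $|\mathcal LF|\lesssim\mu/q^2$.

Finally, $\rho q\gtrsim(1+|S|)(1+|U|)$, and every atom of $W(t)$ is $O(1/(t+1))$. Hence
$$\sum_{t<M}\mathbb E\frac1{\rho q}\lesssim\Lambda^3.\tag{7}$$

*Step 1: the adjustments are small.* A step $\pm e_1$ from group $z$ changes $J$ by $\pm(\varphi_zU-V_2)$. A step $\pm e_2$ changes it by $\pm(V_1-\varphi_zS)$. Write $\mathbb E_t$ for expectation given the past and $\Delta$ for a one-step increment. Then
$$\mathbb E_t(\Delta J)^2=\tfrac12a^2\rho^2,\qquad|\mathbb E_t\Delta J|=\tfrac12\delta|\psi U|\le aq/b.$$
Put $\nu=1/(\rho q^3)$. Expanding the increment gives
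$$\mathbb E_t\Delta(J^2\nu)=\mathbb E_t[(\Delta J)^2(\nu+\Delta\nu)]+2J\nu\,\mathbb E_t\Delta J+2J\,\mathbb E_t[\Delta J\,\Delta\nu]+J^2\mathcal L\nu .$$
Use $|\Delta\nu|\lesssim\nu/q$, $|\mathcal L\nu|\lesssim\nu/q^2$, $|J|\le2s\rho$ and $\rho/q\le q/b$. For positive absolute constants,
$$\mathbb E_t\Delta(J^2\nu)\ge\nu\big(ca^2\rho^2-C\kappa a\rho q-C\kappa^2q^2\big)\ge c'\frac{a^2\rho}{q^3}-C'\frac{\kappa^2}{\rho q}.$$
Also $0\le J^2\nu\le4\kappa^2$. Summing over $t$ and using (7),
$$\sum_{t<M}\mathbb E\frac{a^2\rho}{q^3}\lesssim\kappa^2\Lambda^3.\tag{8}$$

*Step 2: an almost increasing potential.* Define
$$H=\ln\Big(1+\frac{|W|^2}{b^2}\Big),\qquad h=\frac H{q^2}\,(0,U)+\frac{b\rho}{q^2}\,\frac H{|W|^2}\,W,\qquad F=V\cdot h(W).$$
Then $W\cdot h=H$. The function $H$ has size $\Lambda$. The function
$$H/|W|^2=\int_0^1(b^2+x|W|^2)^{-1}dx$$
is smooth and has size $\Lambda/\rho^2$. To see this, differentiate under the integral and use $x/(b^2+x|W|^2)\le\rho^{-2}$. It follows that $h_1$ has size $\Lambda b/q^2$ and $h_2$ has size $\Lambda/q$.

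From $W\cdot h=H$ we get $\mathcal LH=W\cdot\mathcal Lh+\frac14\sum_\omega\omega\cdot h(W+\omega)$. Since $\Delta V=\varphi_z\omega$, this gives the exact identity
$$\mathbb E_t\Delta F=\varphi\,\mathcal LH+r\cdot\mathcal Lh+\frac{\delta\psi}4\big(h_1(W+e_1)+h_1(W-e_1)\big).\tag{9}$$
The last bracket vanishes when $S=0$, and is $O(\Lambda b|S|/(\rho q^2))$ otherwise. By (6), the last two terms of (9) are in absolute value
$$\lesssim\Lambda\Big(\frac a{q^2}+\frac s{q^3}\Big)\le\Lambda\Big(\frac a{q^2}+\frac\kappa{\rho q}\Big).$$
By Cauchy–Schwarz, (7) and (8), their expected absolute values sum over $t<M$ to $O(\kappa\Lambda^4)=O(1/C_0)$.

*Step 3: the potential becomes positive.* Taylor's theorem gives $\mathcal LH=(b^2+O(1))/\rho^4$. For large $T$, therefore,
$$\frac{b^2}{2\rho^4}\le\mathcal LH\le\frac2{b^2}.$$
Let $Z=\sum_{0\le t<b^2}\varphi\,\mathcal LH$, so that $0\le Z\le3$. Let $\mathbb P_0$ be the i.i.d. law in which $\xi$ is a fair sign in every subset. Since $\mathbb E_0\rho^2=b^2+t$, Jensen's inequality gives $\sum_{t<b^2}\mathbb E_0\mathcal LH\ge1/8$.

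Exchanging the names of the experts replaces $\varphi$ by $1-\varphi$ and leaves $\mathcal LH$ unchanged. Name them so that $\mathbb E_0Z\ge1/16$. On the first $\lceil b^2\rceil$ rounds,
$$\mathbb E\,(d\mathbb P_0/d\mathbb P)^2\le(1-\delta^2)^{-\lceil b^2\rceil}\le3.$$
Cauchy–Schwarz gives $16^{-2}\le3\,\mathbb EZ^2\le9\,\mathbb EZ$.

The first term of (9) is always nonnegative. Taking $C_0$ large, we conclude that $\mathbb EF(t)\ge c_1$ for all $b^2\le t<M$, where $c_1>0$ is absolute.

*Step 4: regret.* We have $F=\varphi H+r\cdot h$. By (6), $|r\cdot h|\lesssim\Lambda(a+\kappa)$. Since $\mathbb E[q^3/\rho]\lesssim\mathbb E\rho^2\le2M$, Cauchy–Schwarz and (8) give
$$\sum_{t<M}\mathbb Ea\lesssim\kappa\Lambda^{3/2}M.$$
Thus $\sum_{t<M}\mathbb E|r\cdot h|=o(M)$. As $H\lesssim\Lambda$, Step 3 implies
$$\mathbb E_{\mathbb P}\sum_{t\le M}\varphi^t\ge c_2M/\Lambda$$
for an absolute constant $c_2\in(0,1]$.

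The population has eight types. By Fact 1(b), passing to $\mathbb Q$ changes the left side by at most $8M^2/T$. With $c_0=c_2/16$, we obtain $\mathbb E_{\mathbb Q}\sum_{t\le T}\varphi^t\gtrsim T/\Lambda^2$.

For each group $z$, the variable $(\xi-\delta/2)\mathbf 1\{\text{group }z\}$ has population mean zero. As in §7.1, it follows that $|\mathbb E_{\mathbb Q}\,\varphi^t(\xi^t-\delta/2)|\lesssim(T-t+1)^{-1/2}$. Therefore
$$\mathbb E_{\mathbb Q}[\mathrm{Regret}]=\mathbb E_{\mathbb Q}\sum_t\varphi^t\xi^t\ \ge\ \frac\delta2\,\mathbb E_{\mathbb Q}\sum_t\varphi^t-O(\sqrt T)\ \gtrsim\ \frac T{s\Lambda^6}.$$
The last step uses $s\le\sqrt T/\Lambda^7$. ∎
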